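# Computing Blackwellian Partial Information Decompositions Is Hard Arbitrarily Close to Multivariate Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial information decomposition (PID) is *Blackwellian* if a source has no unique information about a message exactly when it can be simulated from the other source. For jointly Gaussian vectors this condition is a matrix inequality, and several such PIDs can be computed in high dimensions. We show that, in the worst case, this tractability is lost however close to the Gaussian family one stays. Consider laws on $\mathbb R^d$ whose whitened log-density, with two derivatives, is within $\epsilon$ of a Gaussian one. Given the covariance, their mutual informations can be estimated with a number of queries independent of $d$. Yet for every Blackwellian PID, deciding whether the unique information is zero takes at least $2^{d/2-2}$ queries ($d\ge6$ even), and is EXP-hard when the density is explicit. For the deficiency-based and BROJA PIDs, inverse-polynomial accuracy takes as many queries and is PSPACE-hard. These two PIDs remain hard to approximate for a Gaussian message in Gaussian noise, if the mean and noise covariance are slightly perturbed as functions of the message. The hard instances have signal-to-noise ratios polynomial in $d$. For circuit-described laws on bit strings we prove matching upper bounds: approximating these two PIDs to inverse-polynomial accuracy is PSPACE-complete, and Blackwell sufficiency is EXP-complete.

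## I. Introduction

A bivariate PID splits the information that two sources $X$ and $Y$ carry about a message $M$ into unique, redundant and synergistic parts [1]. For example, let $M$ be a pair of fair bits and let $X$ be the first of them. If $Y$ is also the first bit, its information is redundant. If $Y$ is the second bit, its information is unique. The value of $I(M;Y)$ is the same in both cases. What differs is whether an observer of $X$ can produce a substitute for $Y$. Venkatesh and Schamberg [2] call a PID *Blackwellian* when this criterion decides whether unique information is present. The class includes the main definitions with a decision-theoretic meaning [3]–[5].

Applications in neuroscience and machine learning need these PIDs in high dimensions. For Gaussians there has been steady progress. Barrett [6] treated scalar messages. For vector messages, [2] characterized Blackwell sufficiency and approximated the deficiency-based PID. The BROJA PID was then computed over Gaussian couplings [7], these were proved optimal [8], and a closed form is now known [9], [10]. For other distributions one uses Gaussian fits [2], [7], copulas [11], neural networks [12] or normalizing flows [8].

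Two questions remain. Can these PIDs be computed efficiently outside the Gaussian family? And, as asked in [2], can Blackwell sufficiency be characterized for general distributions? Mutual information is itself hard for arbitrary distributions, so the informative case is one where all Shannon quantities are easy. To our knowledge, no superpolynomial lower bound was known in such a setting.

This paper makes three contributions.

1. In Section III-A we consider smooth, strongly log-concave perturbations of a Gaussian. Shannon quantities are easy there, but testing Blackwell sufficiency takes exponentially many queries and is EXP-hard. Hence it has no criterion that can be checked in polynomial time, without any complexity assumption. Inverse-polynomial approximation of the deficiency-based and BROJA PIDs is PSPACE-hard.
2. In Section III-B we show that approximating these two PIDs stays hard in the channel model of [2], once the mean and noise covariance are slightly perturbed as functions of the message.
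3. In Section III-C we give a polynomial-space approximation algorithm for circuit-described laws on bit strings, which determines the complexity of that problem.

Section IV draws consequences for estimators, and Section V lists open questions.

The combinatorial input to our lower bounds is borrowed. It consists of the sum-check protocol for PSPACE [13], [14] and the query complexity of polynomial summation [15], [16]. Checking an interactive proof by local consistency tests goes back to work on no-signaling provers [17]. Liu [18] recently used one-step sum-check transitions to obtain two-message quantum proofs for PSPACE. Montanari [19] showed that simulating data from a sufficient statistic can be hard, in a setting where sufficiency itself is known. Our contribution is to realize such consistency tests exactly as Blackwell sufficiency, and to do so inside a small smooth perturbation of a Gaussian.

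## II. Blackwellian PIDs and the Gaussian Case

Logarithms are natural, and mutual informations are assumed finite. We write $\mathrm{poly}(\cdot)$ for a fixed polynomial that may change between occurrences. A PID of $P=P_{MXY}$ consists of non-negative quantities satisfying
$$I(M;(X,Y))=UI_X+UI_Y+RI+SI,\quad I(M;X)=UI_X+RI,\quad I(M;Y)=UI_Y+RI.\tag{1}$$

**Definition 1** ([2], [20]). $X$ is *Blackwell sufficient* for $Y$, written $X\succcurlyeq_M Y$, if $K\circ P_{X|M}=P_{Y|M}$ for some channel $K$. A PID is *Blackwellian* if $UI_Y=0$ exactly when $X\succcurlyeq_M Y$.

**Definition 2** ([3], [4]). Let $\Delta_P$ be the set of laws with the same $(M,X)$- and $(M,Y)$-marginals as $P$. Put
$$\tau=\inf_K \mathbb E\,\mathrm{TV}(P_{Y|M},K\circ P_{X|M}),\quad 
\delta=\inf_K \mathbb E\, D(P_{Y|M}\,\Vert\, K\circ P_{X|M}),\quad
\widetilde{UI}=\inf_{Q\in\Delta_P}I_Q(M;Y|X).$$
The BROJA PID, or $\sim$-PID, sets $UI_Y=\widetilde{UI}$. The $\delta$-PID sets $UI_Y$ equal to $UI_\delta:=\max\{\delta,\ \delta'+I(M;Y)-I(M;X)\}$, where $\delta'$ is $\delta$ with the sources exchanged.

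These quantities satisfy (see [4] and Appendix A)
$$2\tau^2\le\delta\le UI_\delta\le\widetilde{UI}.\tag{2}$$
We call a PID *quantitative* if $UI_Y\ge\delta$ always, and $UI_Y=0$ whenever $X\succcurlyeq_M Y$. The $\delta$-PID, the $\sim$-PID and the PID defined by Kolchinsky's Blackwell redundancy [5] are all quantitative.

**Theorem 1** ([2], [21]). *Let $M$ be a nondegenerate Gaussian vector, $P_{X|M}=\mathcal N(H_XM,I)$ and $P_{Y|M}=\mathcal N(H_YM,I)$. Then $X\succcurlyeq_M Y$ if and only if $H_X^{\mathsf T}H_X-H_Y^{\mathsf T}H_Y$ is positive semidefinite.*

## III. Main Results

We first describe the source of the difficulty. Sufficiency can express a large linear system whose unknowns each see only part of their index.

**Definition 3.** A *blind system* $\mathcal S$ on the grid $[q_1]\times\dots\times[q_n]$ consists of sets $I_1,\dots,I_J\subseteq[n]$ and coefficients $a_{\ell j}(v),b_\ell(v)\in[-1,1]$, for $\ell\in[L]$, $j\in[J]$ and each grid point $v$. An *assignment* consists of functions $k_j(v)\in[-1,1]$ such that $k_j$ does not depend on the coordinates in $I_j$. With $v$ uniform, the *residual* is
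$$\rho(\mathcal S)=\min_k\ \mathbb E_v\sum_{\ell}\Bigl|\sum_j a_{\ell j}(v)k_j(v)-b_\ell(v)\Bigr|.$$
The *size* of $\mathcal S$ is $s=\max\{n,q_1,\dots,q_n,J,L\}$.

*Example.* Let $M=(v,\ell,Z)$ be uniform, where $Z=\pm1$. The source $X$ reveals a uniform index $j$, the coordinates of $v$ outside $I_j$, and a random sign with mean $Za_{\ell j}(v)$. The source $Y$ is a random sign with mean $Zb_\ell(v)/J$. A simulator can multiply the sign that it sees by an independent sign with mean $k_j(v)$. Lemma 11 shows that nothing does better, so
$$\tau=\rho(\mathcal S)/(2JL).\tag{3}$$

### A. Does tractability survive near a Gaussian?

**Definition 4.** Let $0<\epsilon\le1/2$. Let $P$ be a centered law on $\mathbb R^d$, $d=d_M+d_X+d_Y$, with nonsingular covariance $\Sigma$, and let $G=\mathcal N(0,\Sigma)$. We call $P$ *$\epsilon$-Gaussian* if $f(z)=\log\frac{dP}{dG}(\Sigma^{1/2}z)$ is $C^2$ and $|f|,\|\nabla f\|,\|\nabla^2f\|\le\epsilon$ everywhere.

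The density $p$ of such a law satisfies
$$(1-\epsilon)\Sigma^{-1}\preccurlyeq-\nabla^2\log p\preccurlyeq(1+\epsilon)\Sigma^{-1}.\tag{4}$$

An algorithm is given $\Sigma$ and may make adaptive, randomized *queries*. A query returns either $p$ and its first two derivatives at a chosen point, or a sample from $P$. A sample may be conditioned on chosen values of any of the blocks $M$, $X$, $Y$.

**Proposition 2.** *For $\epsilon$-Gaussian laws, the three mutual informations in (1) can be estimated within $\eta\in(0,1)$, with probability $2/3$, from $O(\eta^{-4})$ queries.*

Unique information behaves very differently.

**Theorem 3** (Query complexity). *Let $d\ge6$ be even and $0<\epsilon\le1/2$. There are finite families $\mathcal P_0,\mathcal P_1$ of $\epsilon$-Gaussian laws on $\mathbb R^d$, with scalar $Y$, such that:*

1. *All members of both families have the same covariance, the same $P_{MX}$, and the same entropy for each subset of $\{M,X,Y\}$.*
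2. *$X\succcurlyeq_M Y$ on $\mathcal P_0$, while $\tau\ge\epsilon/\mathrm{poly}(d)$ on $\mathcal P_1$.*
3. *An algorithm making fewer than $2^{d/2-2}$ queries has the same output distribution on a uniformly random member of either family.*

For every Blackwellian PID, testing $UI_Y=0$ therefore takes exponentially many queries. So does approximating $UI_Y$ within any multiplicative factor. For every quantitative PID, (2) gives the same bound for additive accuracy $\epsilon^2/\mathrm{poly}(d)$.

Hardness persists when the density is known. Call a law *explicit* if it is given by a rational $\Sigma$ and a description from which its density can be evaluated to $t$ bits in time polynomial in $t$ and the input length.

**Theorem 4** (Computational complexity). *Fix a rational $\epsilon\in(0,1/2]$. For explicit $\epsilon$-Gaussian laws with scalar $Y$:*

*(a) it is PSPACE-hard to distinguish $X\succcurlyeq_M Y$ from $\tau\ge1/\mathrm{poly}(d)$;*

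*(b) it is EXP-hard to decide whether $X\succcurlyeq_M Y$.*

By the time hierarchy theorem, part (b) rules out any extension of Theorem 1 to this class that can be checked in polynomial time. If we keep (4) and drop the bounds on $f$ and $\nabla f$, the gap becomes almost linear in the dimension.

**Corollary 5.** *Fix a rational $\epsilon\in(0,1/2]$ and $\nu\in(0,1)$. Among laws satisfying (4), distinguishing $X\succcurlyeq_M Y$ from $\delta\ge d^{1-\nu}$ is PSPACE-hard. For some $c>0$ and infinitely many $d$, it takes at least $2^{d^c}$ queries.*

The proofs, in Appendices B–D, have three steps.

1. We encode the sum-check protocol in a blind system. Each unknown is the probability that a prover sends a given polynomial, and is blind to the next challenge.
2. We divide Gaussian space into cells indexed by $v$, and reproduce the signs of the Example by small smooth perturbations of the density.
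3. A noisy observation of the message reveals all coordinates of $v$, so blindness must be enforced. We add perturbations that any successful simulator must ignore. By Gaussian integration by parts, ignoring them amounts to having zero derivative in the forbidden directions.

**Remark 1.** In these instances $X$ has a signal-to-noise ratio polynomial in $d$, and $Y$ depends only weakly on $M$. The second feature is inessential. Taking the product with any nondegenerate Gaussian system in which $X\succcurlyeq_M Y$ preserves both sufficiency and the lower bound on $\delta$.

### B. Does Gaussian noise help?

One might hope that the difficulty comes from non-Gaussian noise. Consider instead a Gaussian message sent through Gaussian channels:
$$M\sim\mathcal N(0,I),\quad P_{X|M}=\mathcal N\bigl(H_XM+r_X(M),\,I+\Gamma(M)\bigr),\quad P_{Y|M}=\mathcal N\bigl(r_Y(M),1\bigr).\tag{5}$$
The sources are independent given $M$. The functions $r_X,r_Y,\Gamma$ and their first two derivatives have Euclidean norm at most $\epsilon$ everywhere. Here a query returns these functions and derivatives at a point, or a sample from $P$. An explicit instance is one in which the functions can be evaluated in polynomial time.

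**Theorem 6.** *Fix a rational $\epsilon\in(0,1/2]$. There are $c,C>0$ such that, in model (5), distinguishing $\widetilde{UI}\le e^{-d^c}$ from $\delta\ge d^{-C}$ is PSPACE-hard for explicit instances. For infinitely many $d$, it takes at least $2^{d^c}$ queries.*

By (2), both the $\delta$-PID and the $\sim$-PID are hard to approximate in this model. The proof, in Appendix E, enforces blindness through message-dependent noise correlations.

### C. Computing the PID in general

For discrete laws we can match the lower bounds.

**Theorem 7.** *Let $M,X,Y\in\{0,1\}^r$, with $P$ proportional to non-negative integer weights computed by a given Boolean circuit.*

*(a) Both $\delta$ and $\widetilde{UI}$ can be computed within $\eta$ in space polynomial in the input length and $1/\eta$. Distinguishing $X\succcurlyeq_M Y$ from $\delta\ge1/\mathrm{poly}(r)$ is PSPACE-hard, even if $Y$ takes two values.*

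*(b) Deciding whether $X\succcurlyeq_M Y$ is EXP-complete.*

The algorithm, in Appendix F, minimizes
$$\Psi_\lambda(Q)=I_Q(M;Y|X)+\lambda D(Q_{MX}\Vert P_{MX})\qquad\text{over $Q$ with }Q_{MY}=P_{MY}.\tag{6}$$
The minimum is $\delta$ at $\lambda=1$ and tends to $\widetilde{UI}$ as $\lambda\to\infty$. A related Lagrangian appears in [22], and a different iteration for $\widetilde{UI}$ in [23]. We use mirror descent under relative smoothness [24]. As in Ito's algorithm for no-signaling games [25], a small number of parallel iterations yields a bound on space.

## IV. Consequences for Estimators

We consider three questions. (Q1) Can one correct the Gaussian PID using entropies? (Q2) Is redundancy or synergy easier than unique information? (Q3) Can one learn the simulator $K$ with a neural network?

For (Q1), any function of the covariance and the entropies is constant on $\mathcal P_0\cup\mathcal P_1$, so it cannot detect unique information there.

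For (Q2), each component differs from $\pm UI_Y$ by Shannon quantities, by (1). These are constant in Theorem 3, and can be estimated in randomized polynomial time in Theorem 4(a). All four components of a quantitative PID are therefore hard to approximate.

For (Q3), there is an obstacle that does not depend on training. Recall that MA is the class of problems with short certificates checkable in randomized polynomial time.

**Corollary 8.** *Let $\eta=1/\mathrm{poly}(d)$ be the gap in Theorem 4(a). Unless $\mathrm{PSPACE}=\mathrm{MA}$, there are explicit $\epsilon$-Gaussian laws with $X\succcurlyeq_M Y$ for which randomized circuits need superpolynomial size to simulate $Y$ from $X$ within average total variation $\eta/2$.*

On such laws, an estimator that evaluates the objective of $\delta$ at a polynomial-size simulator reports at least $\eta^2/2$, although the true value is zero.

## V. Summary and Open Questions

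Small smooth perturbations of a Gaussian leave mutual information easy but can make Blackwellian PIDs intractable. These are worst-case results. They do not say that the Gaussian PID is a poor approximation for a particular data set. They say that an accuracy guarantee needs assumptions beyond smoothness, log-concavity or Gaussian noise.

Several questions remain. Is model (5) still hard when $\Gamma=0$, so that only the mean is nonlinear? Does a bounded signal-to-noise ratio allow a faster algorithm? Which structural assumptions, such as sparse dependence graphs, restore polynomial time?

## Appendix A. Miscellaneous Derivations

### A. Basic properties of the deficiency

For any joint law $Q$ and channel $K$,
$$D(Q\Vert P_{MX}K)=\Psi_1(Q)+\mathbb E_Q D(Q_{Y|X}\Vert K).$$
By the chain rule, minimizing the left side over $Q$ with $Q_{MY}=P_{MY}$ gives the objective of $\delta$ at $K$. Hence
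$$\delta=\inf\{\Psi_1(Q):Q_{MY}=P_{MY}\}.\tag{7}$$
Restricting to $\Delta_P$ gives $\delta\le\widetilde{UI}$. On $\Delta_P$ we have $I_Q(M;X|Y)+I(M;Y)-I(M;X)=I_Q(M;Y|X)$, so the same bound for $\delta'$ gives $UI_\delta\le\widetilde{UI}$. Pinsker's and Jensen's inequalities give $2\tau^2\le\delta$. This proves (2). If $X\succcurlyeq_M Y$, the coupling $P_{MX}K$ shows that $\widetilde{UI}=0$.

Kolchinsky's redundancy is the supremum of $I(M;W)$ over common garblings $W$ of $X$ and $Y$. It equals $I(M;Y)$ if $X\succcurlyeq_M Y$. In general, realize $M$–$Y$–$W$ as a Markov chain, simulate $W$ from $X$, and apply $P_{Y|W}$. Data processing gives $\delta\le I(M;Y|W)=I(M;Y)-I(M;W)$. Thus this PID is quantitative.

The deficiency is superadditive:
$$\delta(P^1\otimes\dots\otimes P^R)\ge\sum_i\delta(P^i).\tag{8}$$
Indeed, $\Psi_1(Q)=D(Q_X\Vert P_X)+\mathbb E_QD(Q_{M|XY}\Vert P_{M|X})$. A divergence from a product law is at least the sum of the marginal divergences. By convexity, conditioning on $(X_i,Y_i)$ in place of $(X,Y)$ can only decrease the $i$th conditional term. Now apply (7) to each factor.

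### B. Proof of Proposition 2

Let $A$ be a subset of the blocks. Since $P$ and $G$ have the same first two moments, their entropies satisfy
$$H(P_A)=H(G_A)-\mathbb E_G[r_A\log r_A],\qquad r_A=\mathbb E_G\bigl[\tfrac{dP}{dG}\,\big|\,A\bigr].\tag{9}$$
The ratio $dP/dG$ lies in $[e^{-1/2},e^{1/2}]$, where $t\log t$ is bounded and Lipschitz. Estimate $r_A$ from $O(\eta^{-2})$ conditional Gaussian samples, at each of $O(\eta^{-2})$ samples of $A$. The expected error is a small multiple of $\eta$, and Markov's inequality finishes the proof. ∎

## Appendix B. Hard Blind Systems

We use unknowns $u_j\in[0,1]$, with coefficients and right sides in $\{0,\pm1\}$. Substituting $u_j=(1+k_j)/2$ and multiplying each equation by $2/(J+2)$ gives the form in Definition 3.

**Lemma 9.** *Let $q\ge6T$ be prime, and let $f_0,\dots,f_T:\mathbb F_q^n\to\mathbb F_q$ be polynomials of degree at most three in each variable. Suppose that $f_T$ is constant, and that for given coordinates $i_t$ and functions $\mathrm{op}_t$,*
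$$f_t(v)=\mathrm{op}_t\bigl(v,\ f_{t-1}(v|_{v_{i_t}=0}),\ f_{t-1}(v|_{v_{i_t}=1})\bigr).$$
*There is a blind system on $\mathbb F_q^n$ with $J=Tq^4$ and $L=(T+1)q$ such that $\rho=0$ if $f_T=1$, and $\rho\ge1/(J+2)$ otherwise. Its left sides depend only on the $i_t$ and $\mathrm{op}_t$. Its right sides at $v$ depend in addition only on $f_0(v)$.*

*Proof.* For each $t\in[T]$ and each univariate polynomial $g$ of degree at most three, take an unknown $u_{t,g}(v)\in[0,1]$ that is blind to coordinate $i_t$. For $z\in\mathbb F_q$ put
$$\mathrm{in}_t(v,z)=\sum_{g:\,g(v_{i_t})=z}u_{t,g}(v),\qquad 
\mathrm{out}_t(v,z)=\sum_{g:\,\mathrm{op}_t(v,g(0),g(1))=z}u_{t,g}(v).$$
Also put $\mathrm{out}_0(v,z)=\mathbf 1[z=f_0(v)]$ and $\mathrm{in}_{T+1}(v,z)=\mathbf 1[z=1]$. The equations are $\mathrm{in}_{t+1}(v,z)=\mathrm{out}_t(v,z)$, for $0\le t\le T$ and $z\in\mathbb F_q$.

Let $g_{t,v}$ be the restriction of $f_{t-1}$ to the line through $v$ in direction $i_t$. It does not depend on $v_{i_t}$. If $f_T=1$, then $u_{t,g}(v)=\mathbf 1[g=g_{t,v}]$ is a solution.

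Suppose $f_T\ne1$, and take any assignment. Let $e_t=\mathbb E_v\sum_z|\mathrm{in}_{t+1}-\mathrm{out}_t|$. Let $w_t=\mathbb E_v\sum_{g\ne g_{t,v}}u_{t,g}(v)$, with $w_0=0$. The correct polynomial produces the output $f_t(v)$, so
$$\mathbb E_v\sum_{z\ne f_t(v)}\mathrm{out}_t(v,z)\le w_t .$$
A wrong polynomial agrees with the correct one at no more than three points. Since $u_{t+1,g}$ is blind to $v_{i_{t+1}}$, for $t<T$ we get
$$\mathbb E_v\sum_{z\ne f_t(v)}\mathrm{in}_{t+1}(v,z)\ge(1-3/q)\,w_{t+1}.$$
For $t=T$ this sum equals $1$. Hence $(1-3/q)w_{t+1}\le w_t+e_t$ for $t<T$, and $1\le w_T+e_T$. It follows that $\sum_te_t\ge(1-3/q)^T\ge1/2$. Rescaling gives the claim. ∎

Call a blind system *explicit* if a given circuit computes its coefficients and $s$ is at most the input length.

**Lemma 10.**

*(a) For explicit blind systems of size $\mathrm{poly}(n)$, distinguishing $\rho=0$ from $\rho\ge1/\mathrm{poly}(n)$ is PSPACE-hard.*

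*(b) For each $n$ there are a prime $q$ and systems $\mathcal S_f$ of size $\mathrm{poly}(n)$, indexed by polynomials $f:\mathbb F_q^n\to\mathbb F_q$ of degree at most two in each variable, with the following properties. The coefficients at $v$ depend on $f$ only through $f(v)$, and only on the right sides. With $\mathrm{sum}(f)=\sum_{v\in\{0,1\}^n}f(v)$, we have $\rho=0$ if $\mathrm{sum}(f)=1$, and $\rho\ge1/\mathrm{poly}(n)$ otherwise. For uniform $f$, the transcript of fewer than $2^n$ adaptive evaluations of $f$ is independent of $\mathrm{sum}(f)$.*

*(c) For explicit blind systems, deciding whether $\rho=0$ is EXP-hard.*

*Proof.* (a) Deciding the truth of a quantified CNF formula is PSPACE-complete [26]. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by innermost existential copies, tied to it by a cycle of implications. Let $n$ be the number of variables, and let
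$$f_0=\prod_{\text{clauses}}\Bigl(1-\prod_{\text{literals }l}(1-l)\Bigr),$$
where a literal is $v_i$ or $1-v_i$. This has degree at most three in each variable.

Following [14], eliminate the quantifiers from the inside out, linearizing all $n$ variables before each elimination. Linearization uses $\mathrm{op}(v,y_0,y_1)=(1-v_i)y_0+v_iy_1$. The quantifiers $\forall$ and $\exists$ use $y_0y_1$ and $y_0+y_1-y_0y_1$. Individual degrees never exceed three. After $T=n(n+1)$ steps, $f_T$ is the truth value of the formula. Apply Lemma 9 with a prime $q\in[6T,12T]$.

(b) Apply Lemma 9 with $f_0=f$, $T=n$, $i_t=t$, $\mathrm{op}_t=y_0+y_1$ and a prime $q\in[6n,12n]$. Then $f_T=\mathrm{sum}(f)$.

The last claim is the argument of [15], [16]. Fix the algorithm's randomness and a transcript with query set $A$. Since $|A|<2^n$, some nonzero multilinear $g$ vanishes on $A$. It is nonzero at some $z\in\{0,1\}^n$. Multiplying $g$ by the multilinear indicator of $z$ gives a polynomial of individual degree at most two that vanishes on $A$ and has nonzero sum. Adding its multiples to $f$ preserves the transcript. So $\mathrm{sum}(f)$ is uniform given the transcript.

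(c) Evaluating a succinctly described circuit is EXP-complete [26]. We may take its gates to be indexed by $\{0,1\}^r$, each being a constant or the NAND of two earlier gates. Let $v=(v^1,v^2,v^3)\in\{0,1\}^{3r}$. Take unknowns $u_i$ depending only on $v^i$, for $i=1,2,3$, and four unrestricted unknowns $\pi_{00},\pi_{01},\pi_{10},\pi_{11}$. Impose the following equations.

- If $v^1=v^i$, then $u_1=u_i$.
- If $v^1$ is a constant gate, then $u_1$ equals that constant.
- If $v^1$ is the NAND of $v^2$ and $v^3$, then $\sum\pi_{ab}=1$, $u_2=\pi_{10}+\pi_{11}$, $u_3=\pi_{01}+\pi_{11}$ and $u_1+\pi_{11}=1$.
- If $v^1$ is the output gate, then $u_1=1$.

An equation whose condition fails has zero coefficients. By induction, any solution records the true gate values. So a solution exists exactly when the output is $1$. ∎

## Appendix C. Embedding a Blind System Near a Gaussian

### A. Channels that carry a sign

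**Lemma 11.** *Let $\psi:[0,1]\to[-1,1]$ satisfy $\psi(1-t)=-\psi(t)$, with $c=\int|\psi|>0$. Let $M=(M_0,Z)$ and $X=(X_0,\xi)$, where $Z$ is independent of $(M_0,X_0)$. Let $\chi=\chi(Z)$ have a symmetric law, and let $\chi$, $A(M_0,X_0)$ and $B(M_0)$ lie in $[-1,1]$. Suppose that $\xi$ has density $1+\chi A\psi$ on $[0,1]$ given $(M,X_0)$, and that $Y$ has density $1+\chi B\psi$ given $M$. Then*
$$\tau=\frac c2\,\mathbb E|\chi|\ \inf_{|k|\le1}\mathbb E\,\bigl|\mathbb E[A\,k(X_0)\mid M_0]-B\bigr|.$$
*If some $k$ makes the expression inside the absolute value vanish, then $X\succcurlyeq_M Y$.*

*Proof.* Given $k$, output $\xi$ with probability $(1+k(X_0))/2$, and $1-\xi$ otherwise. Given $M$, the output has density $1+\chi\,\mathbb E[Ak|M_0]\,\psi$. This proves the upper bound and the last claim.

Conversely, given $K$, let $\kappa(x)=\int\operatorname{sgn}\psi\,dK(\cdot|x)$. Put $k(x_0)=c^{-1}\int\kappa(x_0,t)\psi(t)\,dt$, which lies in $[-1,1]$. Then
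$$\mathbb E[\kappa(X)|M]-\mathbb E[\operatorname{sgn}\psi(Y)|M]=e_0(M_0)+c\chi\bigl(\mathbb E[Ak|M_0]-B\bigr)$$
for some function $e_0$. The absolute value of the left side is at most twice the total variation distance. Since $\chi$ is symmetric and independent of $M_0$, deleting $e_0$ does not increase the expected absolute value of the right side. ∎

Taking $\psi=\pm1$ on the two halves of $[0,1]$ gives (3).

### B. From the grid to Gaussian space

Let $U,N$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $\Phi$ be the normal distribution function. Put $\gamma=1/(8n)$ and $\sigma=\gamma^2/s$.

Fix a $C^3$ piecewise polynomial $h:[0,1]\to[0,1]$ with rational coefficients that vanishes outside $(\gamma,1-\gamma)$ and equals $1$ on $[2\gamma,1-2\gamma]$. Its first three derivatives can be taken to be at most $\mathrm{poly}(n)$. With $\{\cdot\}$ denoting the fractional part, define
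$$v(U)_i=\lceil q_i\Phi(U_i)\rceil,\qquad \omega(U)=\prod_ih(\{q_i\Phi(U_i)\}),\qquad \zeta(N)=\prod_ih(\Phi(N_i)).$$
Then $v(U)$ is uniform on the grid, and
$$\mathbb E[\omega(U)\mid v(U)]=\mathbb E\,\zeta(N)=\mu:=\Bigl(\int h\Bigr)^n\ge\tfrac12 .$$
By Markov's inequality, $\zeta(N)\ne0$ implies $\|N\|_\infty\le1/\gamma$. Since $\Phi'<1$,
$$\omega(U)\ne0\ \text{ and }\ \|N\|_\infty\le1/\gamma\quad\Longrightarrow\quad v(U+\sigma N)=v(U).\tag{10}$$
From now on, $a_{\ell j}$ and $b_\ell$ are evaluated at $v(U)$.

**Lemma 12.** *For any $C^1$ functions $u_j:\mathbb R^n\to[-1,1]$,*
$$\mathcal E(u):=\sum_{\ell\le L}\mathbb E\Bigl[\omega\Bigl|\sum_ja_{\ell j}u_j-b_\ell\Bigr|\Bigr]+\sum_j\sum_{i\in I_j}\mathbb E|\partial_iu_j|\ \ge\ \frac{\rho(\mathcal S)}{4L}.$$

*Proof.* Let $\bar u_j$ be the average of $u_j$ over the coordinates in $I_j$. The one-dimensional Gaussian Poincaré inequality in $L^1$ states that $\mathbb E|g-\mathbb Eg|\le2\,\mathbb E|g'|$. Applying it to one coordinate at a time gives $\mathbb E|u_j-\bar u_j|\le2\sum_{i\in I_j}\mathbb E|\partial_iu_j|$.

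Put $k_j(v)=\mu^{-1}\mathbb E[\omega\bar u_j\mid v(U)=v]\in[-1,1]$. Both $\omega$ and the law of $U$ on a cell are products, so $k_j$ is blind to $I_j$. By Jensen's inequality,
$$\mu\rho\le\sum_\ell\mathbb E\Bigl[\omega\Bigl|\sum_ja_{\ell j}\bar u_j-b_\ell\Bigr|\Bigr]\le2L\,\mathcal E(u).\qquad∎$$

We will use $\Lambda\le L+nJ$ *tests*, indexed by $\ell\in[\Lambda]$. The first $L$ are the equations. The others are the pairs $(i,j)$ with $i\in I_j$.

Let $\psi(t)=\sin^3(2\pi t)$ on $[0,1]$, and $\psi=0$ elsewhere. This function is $C^2$. For a standard Gaussian $S$, put $\chi_\ell(S)=\psi(\Lambda\Phi(S)-\ell+1)$. The $\chi_\ell$ are supported on disjoint intervals. Each is symmetrically distributed on its interval, and $\mathbb E|\chi_\ell|=c/\Lambda$.

### C. The embedding

**Proposition 13.** *For each blind system $\mathcal S$ and each $\epsilon\in(0,1/2]$, there is an $\epsilon$-Gaussian law on $\mathbb R^{2n+4}$, with scalar $Y$, such that $\tau\ge\epsilon\rho(\mathcal S)/\mathrm{poly}(s)$, and $X\succcurlyeq_M Y$ if $\rho(\mathcal S)=0$. If $\mathcal S$ is explicit and $\epsilon$ is rational, an explicit description of the law can be computed in polynomial time.*

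*Proof.* Under the reference law $G$, let $U,N\in\mathbb R^n$ and $S,Z,W,Y\in\mathbb R$ be independent standard Gaussians. Put
$$V=U+\sigma N,\qquad M=(U,S,Z),\qquad X=(V,W).$$
For an equation $\ell\le L$, let
$$A_{\ell j}=\omega(U)\zeta(N)a_{\ell j},\qquad B_\ell=\mu\,\omega(U)b_\ell .$$
For a pair $\ell=(i,j)$, let
$$A_{\ell j}=N_i\zeta(N)-\partial_i\zeta(N),\qquad A_{\ell j'}=0\ \ (j'\ne j),\qquad B_\ell=0.$$
Define $dP/dG=1+F$, where
$$F=\theta\,\psi(\Phi(Z))\sum_{\ell}\chi_\ell(S)\Bigl[\sum_jA_{\ell j}\,\psi\bigl(J\Phi(W)-j+1\bigr)+\frac{B_\ell}{J}\,\psi(\Phi(Y))\Bigr].\tag{11}$$

*Closeness to $G$.* Each term of $F$ has mean-zero factors in three distinct coordinates: $Z$, $S$, and either $W$ or $Y$. It is therefore orthogonal to all polynomials of degree at most two. So $P$ has total mass one, and the same mean and covariance as $G$.

The function $\omega$ vanishes near the cell boundaries, and $\|N\|_\infty\le8n$ on the support of $\zeta$. Hence $F$ is $C^2$, and $F$ and its first two derivatives in the whitened coordinates $(U,S,Z,N,W,Y)$ are at most $\theta\,\mathrm{poly}(s)$. A choice $\theta=\epsilon/\mathrm{poly}(s)$ makes $P$ an $\epsilon$-Gaussian law. Formula (11) can be evaluated in polynomial time when $\mathcal S$ is explicit.

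*The value of $\tau$.* Write $J\Phi(W)=j-1+\xi$ with $j\in[J]$ and $\xi\in(0,1]$. Apply Lemma 11 with $M_0=(U,S)$, $X_0=(V,j)$, $\chi=\psi(\Phi(Z))$, and $\Phi(Y)$ in place of $Y$. Here $A=\theta\sum_\ell\chi_\ell A_{\ell j}$ and $B=(\theta/J)\sum_\ell\chi_\ell B_\ell$. Writing $k_j(V)=k(V,j)$, we obtain
$$\tau=\frac{c^3\theta}{2J\Lambda}\inf_k\sum_\ell\mathbb E|e_\ell(U)|,\qquad e_\ell(U)=\sum_j\mathbb E_N[A_{\ell j}k_j(U+\sigma N)]-B_\ell .$$
Let $u_j(U)=\mu^{-1}\mathbb E_N[\zeta(N)k_j(U+\sigma N)]$. This is a $C^1$ function with values in $[-1,1]$. Differentiating the convolution kernel shows that
$$e_\ell=\mu\,\omega\Bigl(\sum_ja_{\ell j}u_j-b_\ell\Bigr)\quad(\ell\le L),\qquad e_{(i,j)}=\mu\sigma\,\partial_iu_j.\tag{12}$$
By Lemma 12, $\sum_\ell\mathbb E|e_\ell|\ge\mu\sigma\mathcal E(u)\ge\sigma\rho/(8L)$. This is the lower bound on $\tau$.

*Sufficiency.* If $k^*$ solves $\mathcal S$, take $k_j(V)=k^*_j(v(V))$. Then $u_j$ does not depend on $U_i$ for $i\in I_j$. By (10), $u_j(U)=k_j^*(v(U))$ wherever $\omega(U)\ne0$. So all the expressions in (12) vanish, and Lemma 11 gives $X\succcurlyeq_M Y$. ∎

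## Appendix D. Proofs of Theorems 3 and 4 and Their Corollaries

*Proof of Theorem 3.* Let $n=d/2-2$, and apply Proposition 13 to the systems $\mathcal S_f$ of Lemma 10(b). Let $\mathcal P_0$ correspond to $\mathrm{sum}(f)=1$, and $\mathcal P_1$ to $\mathrm{sum}(f)=0$. Part 2 follows.

For part 3, it suffices to answer each query with one evaluation of $f$. The density near a point involves only $f(v(U))$. The same is true of any conditional law given $M$. Suppose a sample is requested without conditioning on $M$. Integrating (11) over $Z$ gives zero, so $(U,X,Y)$ has the same law under $P$ as under $G$. We therefore draw $U$ from the appropriate Gaussian conditional law, evaluate $f(v(U))$, and draw the remaining variables.

For part 1, the covariance, $P_{MX}$ and $P_{XY}$ do not depend on $f$. By (9), it remains to show that the laws under $G$ of $F$ and of $\mathbb E_G[F|M,Y]$ do not depend on $f$.

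The polynomial $f$ enters only the $q$ equations of Lemma 9 with $t=0$. Each has exactly $q^3$ nonzero coefficients, all equal. Its right side takes one fixed value when $z=f(v)$ and another when $z\ne f(v)$. Under $G$, the indices $\ell$ and $j$ selected by $S$ and $W$ are uniform, and are independent of each other and of everything else in (11). Given everything else, the law of $(a_{\ell j},b_\ell)$ over these equations thus does not depend on $f(v)$. ∎

*Proof of Theorem 4.* Combine Proposition 13 with parts (a) and (c) of Lemma 10. ∎

*Proof of Corollary 5.* The insufficient instances of Theorems 3 and 4(a) have $\delta\ge\delta_0=1/\mathrm{poly}(n)$. Take $R$ independent copies of an instance, where $R=\mathrm{poly}(n)$ satisfies $R^\nu\ge(2n+4)/\delta_0$. Products preserve (4) and sufficiency. The dimension is $d=R(2n+4)$, and in the insufficient case (8) gives $\delta\ge R\delta_0\ge d^{1-\nu}$. A query to the product needs at most $R$ evaluations of $f$, so at least $2^n/R$ queries are required. ∎

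*Proof of Corollary 8.* Suppose that polynomial-size simulators always exist for the sufficient instances of Theorem 4(a). Use such a circuit, with output $Y'$, as a certificate. The verifier estimates
$$e=\tfrac12\,\mathbb E\,\bigl|\mathbb E[\operatorname{sgn}Y'|M]-\mathbb E[\operatorname{sgn}Y|M]\bigr|$$
within $\eta/8$ by nested Monte Carlo, using rejection sampling from $G$. For a sufficient instance, some certificate has $e\le\eta/2$. For an insufficient one, the proof of Lemma 11 gives $e\ge\tau\ge\eta$ for every simulator, because $\operatorname{sgn}\psi(\Phi(y))=-\operatorname{sgn}y$. Hence $\mathrm{PSPACE}\subseteq\mathrm{MA}$. ∎

## Appendix E. Proof of Theorem 6

To keep the output Gaussian, the simulator will need its weights to lie in a Euclidean ball. We first arrange this.

**Lemma 14.** *Let $\mathcal S$ be a blind system, $0<\rho_0\le1$, and $\lambda=\rho_0/(2LJ)$. There is a blind system $\mathcal S'$ with one more coordinate, one more unknown and one more equation, with the following properties. If $\rho(\mathcal S)=0$, then $\mathcal S'$ has a solution with $\sum_jk_j(v)^2\le1-\lambda^2$ everywhere. If $\rho(\mathcal S)\ge\rho_0$, then $\rho(\mathcal S')\ge\lambda\rho_0/(2+2LJ)$.*

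*Proof.* Add a coordinate $v_0\in[J]$ to which $k_1,\dots,k_J$ are blind, and an unrestricted unknown $k_0$. With $\bar\lambda=1-J\lambda^2$, impose
$$\sum_{j\ge1}a_{\ell j}k_j=\lambda\bar\lambda b_\ell,\qquad k_{v_0}=\lambda k_0 .$$
If $k^*$ solves $\mathcal S$, then $k_j=\lambda\bar\lambda k^*_j$ and $k_0=\bar\lambda k^*_{v_0}$ solve $\mathcal S'$. The squared norm of this solution is at most $\bar\lambda^2(1+J\lambda^2)\le\bar\lambda\le1-\lambda^2$.

Conversely, take an assignment with residual $\rho'$. The last equation gives $\sum_{j\ge1}\mathbb E(|k_j|-\lambda)_+\le J\rho'$. Clipping $k_j/\lambda$ to $[-1,1]$ gives an assignment for $\mathcal S$, and so
$$\rho(\mathcal S)\le(1+LJ)\rho'/\lambda+LJ\lambda^2 .$$
The last term is at most $\rho_0/2$. ∎

Apply Lemma 14 to the systems of Lemma 10(a) or (b), and let $n,J,L,s$ now refer to $\mathcal S'$. We use the notation of Appendix C-B.

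*The model.* Let $M=(U,S)$, $V=U+\sigma N$ and $X=(V/\sigma,W)$, with $W\in\mathbb R^J$. Define
$$\alpha_j=\omega\sum_{\ell\le L}\chi_\ell a_{\ell j},\qquad \beta=\omega\sum_{\ell\le L}\chi_\ell b_\ell,\qquad C_{ij}=\mathbf 1[i\in I_j]\,\chi_{(i,j)} .$$
Given $M$, let $(N,W)$ be jointly Gaussian, with $N\sim\mathcal N(0,I)$, $W\sim\mathcal N(\theta\alpha,I)$ and $\mathrm{Cov}(N,W)=\theta C$. Let $Y\sim\mathcal N(\theta\beta,1)$. For a small enough $\theta=\epsilon/\mathrm{poly}(n)$, this has the form (5), in dimension $\mathrm{poly}(n)$. For each message, either $C=0$, or $\alpha=0$, $\beta=0$ and $C$ has a single nonzero entry.

*Unsolvable systems.* Given $K$, let $\kappa(x)=\int\operatorname{sgn}y\,K(dy|x)$. Write $\mathbb E_0$ for the conditional expectation given $M$ when $\theta=0$. With $c_0=\sqrt{2/\pi}$, put $u_j(U)=c_0^{-1}\mathbb E_0[W_j\kappa(X)]$. This is a smooth function with values in $[-1,1]$, and
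$$\mathbb E_0[N_iW_j\kappa(X)]=c_0\sigma\,\partial_iu_j .$$
The likelihood ratio of $(N,W)$ against $\theta=0$ is $1+\theta(\alpha^{\mathsf T}W+N^{\mathsf T}CW)$ plus a remainder. The squared $L^2$ norm of the remainder is $e^{t^2}-1-t^2$ for a mean shift of length $t$, and $t^4/(1-t^2)$ for a single correlation $t$. Its $L^1$ norm is therefore $O(J\theta^2)$. Also $\mathbb E[\operatorname{sgn}Y|M]=c_0\theta\beta+O(\theta^2)$. Hence
$$\mathbb E[\kappa(X)|M]-\mathbb E[\operatorname{sgn}Y|M]=e_0(U)+c_0\theta\sum_\ell\chi_\ell(S)e_\ell(U)+O(J\theta^2),$$
where $e_0=\mathbb E_0\kappa(X)$ and the $e_\ell$ are given by (12) without the factor $\mu$. The symmetry of the $\chi_\ell$ lets us delete $e_0$ when bounding the expected absolute value from below. Lemma 12 then gives
$$2\tau\ge\frac{c\,c_0\,\theta\sigma\rho(\mathcal S')}{4L\Lambda}-O(J\theta^2).$$
Since $\rho(\mathcal S')\ge1/\mathrm{poly}(n)$, a small enough $\theta=\epsilon/\mathrm{poly}(n)$ gives $\delta\ge2\tau^2\ge\epsilon^2/\mathrm{poly}(n)$.

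*Solvable systems.* Let $k^*$ be the solution from Lemma 14, and put $k=k^*(v(V))\in\mathbb R^J$. With a fresh standard Gaussian $N'$, define a coupling $Q$ by
$$Y^\circ=k^{\mathsf T}W+\sqrt{1-\|k\|^2}\,N',\qquad Y=Y^\circ+\theta(\beta-\alpha^{\mathsf T}k).$$
We check that $Q\in\Delta_P$. If $C=0$, then $Y\sim\mathcal N(\theta\beta,1)$ given $(M,V)$. Otherwise, let $\theta C_{ij}=t$ be the nonzero entry. Given $(M,N)$, we have $Y\sim\mathcal N(tk_jN_i,\,1-t^2k_j^2)$. Since $k_j$ does not depend on $N_i$, integrating over $N_i$ gives $\mathcal N(0,1)$, as required.

The variable $Y^\circ$ is generated from $X$ alone, so
$$I_Q(M;Y|X)\le\mathbb E\,D(Q_{Y|MX}\Vert Q_{Y^\circ|X})\le\frac{\theta^2}{2\lambda^2}\,\mathbb E(\beta-\alpha^{\mathsf T}k)^2 .$$
By (10), $\beta=\alpha^{\mathsf T}k$ unless $\|N\|_\infty>8n$. That event has probability at most $2ne^{-32n^2}$, and always $|\beta-\alpha^{\mathsf T}k|\le1+\sqrt J$. Taking $\theta\le\lambda/(1+\sqrt J)$ gives $\widetilde{UI}\le e^{-n^2}$.

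PSPACE-hardness now follows from Lemma 10(a). The query bound follows from Lemma 10(b), since each query uses one value of $f$. ∎

## Appendix F. Proof of Theorem 7

Both hardness claims follow from the Example and Lemma 10, taking $X$ and $Y$ independent given $M$. Sufficiency is the feasibility of a linear program of exponential size, so it lies in EXP. It remains to give the polynomial-space algorithm.

Let $\mathcal Q$ be the set of laws with $Q_{MY}=P_{MY}$ that are supported on $\Omega=\{(m,x,y):P(m,x)P(m,y)>0\}$. By (7), $\min_{\mathcal Q}\Psi_1=\delta$.

*Large $\lambda$ approximates $\widetilde{UI}$.* Clearly $\min\Psi_\lambda\le\widetilde{UI}\le r$. Let $\lambda\ge2r$. At a minimizer $Q$, Pinsker's inequality gives $\mathrm{TV}(Q_{MX},P_{MX})\le\varepsilon:=\sqrt{r/(2\lambda)}$. A maximal coupling given $M$ produces $X'$ with $(M,X')\sim P_{MX}$ and $\Pr(X'\ne X)\le\varepsilon$. By Fano's inequality, with $h_2$ the binary entropy,
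$$\widetilde{UI}\le I(M;Y|X')\le I_Q(M;Y|X)+H(X|X')+H(X'|X)\le\min\Psi_\lambda+2\bigl(r\varepsilon+h_2(\varepsilon)\bigr).$$
So $\lambda=\mathrm{poly}(r/\eta)$ suffices.

*The iteration.* Let $\lambda\ge1$, and let $Q_0(\cdot|m,y)$ be uniform on $\{x:P(m,x)>0\}$. On $\Omega$ define
$$g_t=\log\frac{Q_t(m,x,y)\,Q_t(x)}{Q_t(m,x)\,Q_t(x,y)}+\lambda\log\frac{Q_t(m,x)}{P(m,x)},\qquad Q_{t+1}(x|m,y)\propto Q_t(x|m,y)\,e^{-g_t/\lambda}.$$
Write $D_A$ for the divergence between the $A$-marginals of $Q$ and $Q_t$. For $Q\in\mathcal Q$,
$$\Psi_\lambda(Q)-\mathbb E_Qg_t=D_{MXY}+D_X-D_{XY}+(\lambda-1)D_{MX}.$$
By data processing, this lies between $0$ and $\lambda D(Q\Vert Q_t)$. The form of the update gives
$$\mathbb E_Qg_t+\lambda D(Q\Vert Q_t)=\mathbb E_{Q_{t+1}}g_t+\lambda D(Q_{t+1}\Vert Q_t)+\lambda D(Q\Vert Q_{t+1}).$$
Combining the two facts,
$$\Psi_\lambda(Q_{t+1})\le\Psi_\lambda(Q)+\lambda D(Q\Vert Q_t)-\lambda D(Q\Vert Q_{t+1}).$$
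Taking $Q=Q_t$ shows that the objective does not increase. Taking $Q$ optimal and summing gives
$$\Psi_\lambda(Q_t)-\min\Psi_\lambda\le\lambda D(Q\Vert Q_0)/t\le\lambda r/t .$$
So polynomially many iterations suffice.

*Space.* We compute entries of $\log Q_t$ recursively, without storing the table. A log-sum-exp is 1-Lipschitz in the supremum norm. Hence the map $\log Q_t\mapsto\log Q_{t+1}$ is Lipschitz with an absolute constant. Magnitudes and rounding errors therefore grow by at most a factor $2^{O(t)}$, and polynomially many bits suffice.

One entry of $\log Q_{t+1}$ can be computed in polynomial space by requesting entries of $\log Q_t$ one at a time, subtracting the maximum in each log-sum-exp. The recursion has polynomial depth. Finally, $\Psi_\lambda(Q_t)=\mathbb E_{Q_t}g_t$ is summed term by term. The whole computation uses polynomial space. ∎
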